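\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Fa}{\cF^{\mathrm{aff}}}
\newcommand{\Fx}{\cF^{\times}}
\DeclareMathOperator{\Pdim}{Pdim}

\title{The Exact Sample Complexity of Uniform Mean Estimation\\ for Heavy-Tailed Distributions, Class by Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

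\begin{abstract}
H\o gsgaard and Paudice asked for asymptotically matching upper and lower bounds on the sample complexity of uniform mean estimation under heavy tails. We prove bounds that match for each individual class of finite dimension. Estimating all the means of such a class to within $\eps$ standard deviations takes $(2+o(1))\eps^{-2}\ln(N/\delta)$ samples, up to a doubly logarithmic correction to $\ln(N/\delta)$. Here $N$ is the size of a discretization of the standardized class on $\eps^{-2}$ points. One estimator, which knows neither the class nor the variances, attains the bound. For moments of order $p\in(1,2]$ we prove the same law, with an explicit constant $c_p$, for every class with a heavy-tailed multiplier. This also gives the exact worst case among classes of a given pseudo-dimension. We evaluate the answer for halfspaces and for linear regression.
\end{abstract}

\section{Introduction}
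The cost of estimating one mean is known precisely. If the variance $\sigma^2$ is finite, then $(2+o(1))\eps^{-2}\ln(1/\delta)$ samples are necessary and sufficient for an error of at most $\eps\sigma$ with probability $1-\delta$. Catoni \cite{Cat} proved this for known $\sigma$, and Lee and Valiant \cite{LV} for unknown $\sigma$.

Learning requires the means $\mu_f$ of all the functions in a class $\cF$ at once. Suppose that their $p$-th central moments are at most $v_p$, and put $m=(v_p/\eps^p)^{1/(p-1)}$. H\o gsgaard and Paudice \cite{HP} showed that median-of-means has uniform error $\eps$ with $O(m\ln(N_\cD/\delta))$ samples, apart from a burn-in term, where $N_\cD$ is the size of a discretization of $\cF$. They asked for upper and lower bounds that match asymptotically, as those of Lee and Valiant do. An answer has to identify the leading constant and also the quantity that should stand in place of $N_\cD$.

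A bound on the largest moment in a class restricts the distribution, and the restriction tightens when functions are added. To measure the difficulty of the class itself, we allow every distribution and state the guarantee function by function. Let $n^*(\eps,\delta,\cF)$ be the least sample size at which some estimator satisfies, for every distribution $\cD$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:std}
|\hat\mu_f-\mu_f|\le\eps\,\sigma_f\qquad\text{for all }f\in\cF\text{ with finite variance }\sigma_f^2 .
\end{equation}
For $p\in(1,2]$ and a known $v_p$, define $n_p^*(\eps,\delta,\cF)$ in the same way from
\begin{equation}\label{eq:mom}
|\hat\mu_f-\mu_f|\le\eps\qquad\text{for all }f\in\cF\text{ with }\E|f|^p\le v_p .
\end{equation}

\paragraph{Contributions.}
\begin{itemize}
\item We determine $n^*$, leading constant included, for every class whose affine images have finite pseudo-dimension (Theorem~\ref{thm:std}). The answer is exactly the cost of a union bound over a discretization of the standardized class. An estimator that treats each function separately attains it, so knowing the structure of the class does not help to first order.

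\item For every $p\in(1,2]$ we determine $n_p^*$ for every class of the form $\{(x,y)\mapsto yf(x)\}$ with finite pseudo-dimension (Theorem~\ref{thm:mom}). It follows that, under one moment bound for the whole class, the worst case at pseudo-dimension $d$ is $(c_p+o(1))\,m\,(d\ln m+\ln(1/\delta))$ (Corollary~\ref{cor:worst}).

\item The main tool is a structure lemma. Every separated family of normalized functions contains a subfamily, smaller only by a polylogarithmic factor, whose members look like the indicators of the edges of a hypergraph under another distribution. The lemma also makes the answer computable. For halfspaces in $\R^D$ the coefficient of $\ln m$ is $\lfloor D/2\rfloor$. For linear regression it is $0$ under the absolute loss and $\lceil D/2\rceil$ under the one-sided loss $\max\{t,0\}$.
\end{itemize}

\section{Related Work}
For one mean and $p<2$, Devroye et al.\ \cite{DLLO} established the optimal order. Bhatt et al.\ \cite{BFLS} optimized Catoni's influence function in this range, and van Parys and Zwart \cite{PZ} study optimal estimators through convex analysis. The constant $\kappa_p$ used below appears in \cite{BFLS}, and we claim no novelty for the scalar constants. For vectors, \cite{GHP} studies sharp constants in the Euclidean norm and \cite{ACHLZ} studies minimax rates in $\ell_p$ norms.

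The closest work is \cite{HP}, from which we take the question and the idea of discretizing a class at the scale of one block of $m$ points. Other uniform estimators have been analyzed through Rademacher complexities \cite{LM,Min,OR}. Bartl and Mendelson \cite{BM} obtain bounds in terms of Gaussian width, given a distance oracle and a norm equivalence. For bounded classes, uniform convergence is governed by the fat-shattering dimension \cite{ABCH,AHMW}. These sample size bounds hold up to constant or logarithmic factors.

Guarantees like \eqref{eq:std} have a long history for the sample mean, as relative deviation bounds and ratio limit theorems \cite{Ale,GK,CGM}. Exact thresholds of the form $\sqrt{2\ln N}$ are known for detecting particular geometric objects in Gaussian noise \cite{ADH}. To our knowledge, it was not known that such a threshold is the minimax value for every class, even among VC classes of sets.

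Several ingredients of our proofs come from earlier work. The structure lemma extends the idea of shallow packing \cite{Hau,DEG} to unbounded functions, and it uses random thinning as in \cite{CS}. The long ghost sample in Lemma~\ref{lem:chernoff} follows \cite{KPW}. The inequality in Lemma~\ref{lem:pairs} is a pointwise counterpart of Nishiyama's Hellinger bound \cite{Nis}, and our test statistics resemble those of \cite{AJK}. Algorithm~\ref{alg:mom} is of the type used in \cite{CG}.

\section{Sample Complexity Bounds}
This section states the results and derives them from four lemmas, which are proved in Appendix~\ref{app:lemmas}.

\subsection{Notation}
Let $\cF\subseteq\R^\cX$ contain a nonconstant function. Its pseudo-dimension $\Pdim(\cF)$ is the VC dimension of the sets $\{(x,t):f(x)\ge t\}$. Strict inequalities give the same value. We write
\[
\Fa=\{af+b:f\in\cF,\ a,b\in\R\},\qquad
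\Fx=\{(x,y)\mapsto yf(x):f\in\cF\}.
\]
The \emph{multiplier class} $\Fx$ lives on $\cX\times\R$ and has the same pseudo-dimension as $\cF$. We make the usual measurability assumptions for suprema over classes.

Throughout, $m$ is a large integer, $K=\ln m$ and $q=p/(p-1)$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the dimension bound $d$, on $p$, and on a tolerance $\xi\in(0,1)$. In the proofs, $o(1)$ vanishes as $m\to\infty$ at a rate that depends only on these parameters.

Both estimators have an integer parameter $L\ge3$, which will be fixed in terms of $\xi$ and $p$. For $a\in\{1/L,2/L,\dots,1-1/L\}$ let
\[
\psi_a(u)=\ln\min\{1-a+a(1+u)^2,\ 2L\}.
\]

\begin{algo}[Unknown variance]\label{alg:std}
Put $\lambda=(1-2/L)\eps$. Call $(\theta,s)\in\R\times(0,\infty)$ \emph{plausible} for $f$ if, for all $a$, all $s'\ge s$ and both signs,
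\[
\frac1n\sum_{i=1}^n\psi_a\Big(\pm\lambda\frac{f(X_i)-\theta}{s'}\Big)\le\lambda^2\Big(a+\frac12\Big).
\]
Return $\hat\mu_f=\sup\{\theta-\eps s:(\theta,s)\text{ is plausible for }f\}$.
\end{algo}

For $p\in(1,2]$, with the convention $0^0=1$, put
\[
c_p=p\,\big(p(2-p)\big)^{\frac{2-p}{2(p-1)}},\qquad
\kappa_p=\sup_{u>0}\frac{\sqrt{1+u^2}-1}{u^p}=\frac{(p(2-p))^{1-p/2}(p-1)^{p-1}}{p}.
\]
For $p<2$ the supremum is attained at $\sqrt{1+u^2}=1/(p-1)$. Note that $c_2=2$.

\begin{algo}[Known moment bound]\label{alg:mom}
Put $\lambda=(\eps/(p\kappa_pv_p))^{1/(p-1)}$, and let $\psi$ be $\operatorname{arcsinh}$ clipped to $[-\ln L,\ln L]$. Return $\hat\mu_f=(n\lambda)^{-1}\sum_{i=1}^n\psi(\lambda f(X_i))$.
\end{algo}

\subsection{Proof Overview}
Each estimator is correct as soon as certain sums of bounded Lipschitz functions obey their Chernoff bounds. We take a union bound over a discretization and show that the rest of the class costs only lower order terms.

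The harder direction is to show that no estimator improves on this union bound. The members of a discretization may be almost perfectly correlated, and then a union bound is far from tight under the distribution at hand. We therefore change the distribution in three steps.

First, we sample points at every amplitude scale. Distinct members of the discretization then have distinct patterns of large values, which we call spikes. By Pajor's lemma, nearly as many distinct sets of at most $d$ spikes occur.

Second, we thin the points at random and move the discarded mass to one base point. Each surviving function is now essentially the indicator of an edge in an $r$-partite hypergraph.

Third, we view the edges as paths in a tree, and give each level a share of the variance proportional to its entropy. We hide a random sign at every vertex. If the sample is slightly smaller than the union bound demands, then with probability well above $\delta$ a greedy walk down the tree finds an edge whose signs the data do not reveal. The estimator must guess the mean of that function.

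\subsection{Main Results}
\begin{definition}[Discretization numbers]\label{def:N}
Let $N_\cF(m)$ be the largest number of functions in $\cF$ that, on some sequence $x_1,\dots,x_m$, are nonconstant and have pairwise empirical correlations of absolute value at most $1-1/\ln m$.

Let $N^{(p)}_\cF(m)$ be the largest number of functions in $\cF$ such that, for some sequence $(x_i,y_i)_{i\le m}$, the vectors $(y_if(x_i))_{i\le m}$ lie in the unit ball of $\ell_p^m$ and have pairwise distances at least $1/\ln m$.
\end{definition}

\begin{theorem}[Finite variance]\label{thm:std}
For all $d$ and $\xi$ there is $C$ such that the following holds. If $\Pdim(\Fa)\le d$, $\eps,\delta\le1/C$ and $m=\lceil\eps^{-2}\rceil$, then
\[
\frac{2-\xi}{\eps^2}\Big(\ln\frac{N_\cF(m)}{\delta}-C\ln\ln m\Big)
\le n^*(\eps,\delta,\cF)\le
\frac{2+\xi}{\eps^2}\Big(\ln\frac{N_\cF(m)}{\delta}+C\ln\ln m\Big).
\]
Algorithm~\ref{alg:std} attains the upper bound, with $L$ depending only on $\xi$.
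\end{theorem}

\begin{theorem}[Moments of order $p$]\label{thm:mom}
For all $d$, $\xi$ and $p\in(1,2]$ there is $C$ such that the following holds. If $\Pdim(\cF)\le d$, $\delta\le1/C$ and $m=\lceil(v_p/\eps^p)^{1/(p-1)}\rceil\ge C$, then
\[
(c_p-\xi)m\Big(\ln\frac{N^{(p)}_\cF(m)}{\delta}-C\ln\ln m\Big)
\le n_p^*(\eps,\delta,\Fx)\le
(c_p+\xi)m\Big(\ln\frac{N^{(p)}_\cF(m)}{\delta}+C\ln\ln m\Big).
\]
Algorithm~\ref{alg:mom} attains the upper bound.
\end{theorem}

\begin{corollary}[One moment bound for the whole class]\label{cor:worst}
Fix $d\ge1$ and $p\in(1,2]$. Require uniform error $\eps$ with probability $1-\delta$ only for distributions with $\sup_f\E|f|^p\le v_p$. As $m\to\infty$ and $\delta\to0$, the largest sample complexity of a class of pseudo-dimension at most $d$ is
\[
(c_p+o(1))\,m\,\big(d\ln m+\ln(1/\delta)\big).
\]
\end{corollary}

\begin{remark} We comment on the scope of these statements.
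\begin{itemize}
\item The bounds in each theorem agree up to a factor $1+o(1)$ whenever $\delta\to0$ and $N/\delta$ grows faster than every power of $\ln m$. This holds for every class if $\delta$ is polynomially small in $m$. If $N$ grows polynomially, $\delta$ may vanish arbitrarily slowly.
\item The dimension of $\Fa$ is finite for every VC class of sets and every semialgebraic family with finitely many parameters. No envelope or bound on the parameters is needed.
\item Theorem~\ref{thm:std}, used with accuracy $\eps/\sqrt{v_2}$, gives the guarantee of \cite{HP} for $p=2$. The upper bound of Theorem~\ref{thm:mom} applies to $\cF$ itself, by taking the multiplier to be $1$.
\item Corollary~\ref{cor:worst} uses raw moments, whereas \cite{HP} uses central ones. With central moments, the pseudo-dimension of $\cF$ alone carries no information. Indeed, adding suitable constants to the members of a finite class of bounded functions makes the class totally ordered.
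\end{itemize}
\end{remark}

\subsection{Analysis}
The first lemma is deterministic.

\begin{lemma}[Plausible pairs]\label{lem:pairs}
Let $\eps^2\le1/L$. The output of Algorithm~\ref{alg:std} satisfies $|\hat\mu_f-\theta|\le\eps s$ for every pair $(\theta,s)$ that is plausible for $f$.
\end{lemma}

The second extends the Chernoff bound to a class. Put $\rho(u,u')^2=\E\min\{(u-u')^2,1\}$.

\begin{lemma}[Uniform Chernoff bound]\label{lem:chernoff}
Let $\psi$ be bounded and Lipschitz, and let $\Pdim(\cU)\le A$ and $N\ge1$. Suppose that for each $k\ge K$, every subset of $\cU$ with pairwise $\rho^2>1/(km)$ has at most $Nk^A$ elements. If $n\ge m$, then with probability at least $1-\delta$ all $u\in\cU$ satisfy
\[
\sum_{i=1}^n\psi(u(X_i))\le n\ln\E e^{\psi(u)}+\ln\frac N\delta+C\ln K+\frac C{\ln K}\Big(\frac nm+\ln\frac N\delta\Big).
\]
Here $C$ depends only on $A$ and $\psi$.
\end{lemma}

The structure lemma produces the following object.

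\begin{definition}[Spike system]\label{def:spike}
A \emph{spike system} in a class $\cH$ consists of:
\begin{itemize}
\item disjoint finite sets $V_1,\dots,V_r$ with $1\le r\le d$ and union $V$, and a nonempty set of edges $E\subseteq V_1\times\dots\times V_r$;
\item a base point $z_0$ and points $z_v$ for $v\in V$, not necessarily distinct;
\item signs $\tau_j$, and masses $w_j\ge K/m$ with $\sum_jw_j|V_j|\le1/K$;
\item for each $e\in E$, a function $g_e\in\cH$ with $g_e(z_0)=0$ and
\begin{equation}\label{eq:spike}
\sum_{j=1}^r\sum_{v\in V_j}\big|w_j^{1/p}g_e(z_v)-\tau_j\mathbf 1\{v=e_j\}\big|^p\le K^{-p}.
\end{equation}
\end{itemize}
It has \emph{branching} $(\Delta_1,\dots,\Delta_r)$, where $\Delta_j\ge1$, if every prefix of length $j-1$ of an edge extends to at least $\Delta_j$ prefixes of length $j$.
\end{definition}

The conditions on the masses give $|V|\le m/K^2$, and hence $|E|\le m^d$.

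\begin{lemma}[Structure]\label{lem:structure}
Let $(\cH,p,N)$ be either $(\Fa,2,N_\cF(m))$ or $(\Fx,p,N^{(p)}_\cF(m))$. Suppose that $\Pdim(\cH)\le d$ and $m\ge C$.
\begin{enumerate}
\item[(a)] Let $\cD$ be any distribution and $k\ge K$. If all distinct $g,g'$ in a family $G\subseteq\cH$ satisfy
\begin{equation}\label{eq:sep}
\E|g|^p\le1,\qquad\E\min\{|g-g'|^p,4m\}\ge1/k,
\end{equation}
then $|G|\le Nk^C$.
\item[(b)] There is a spike system in $\cH$ whose branching satisfies $\prod_j\Delta_j\ge NK^{-C}$.
\end{enumerate}
\end{lemma}

The last lemma turns branching into a lower bound. Given a spike system and $\delta$, put
\[
b_j=\ln\Delta_j+\frac1r\ln\frac1\delta,\qquad B=\sum_jb_j,\qquad\pi_j=\frac{b_j}B .
\]
The \emph{overlap} of two distributions is one minus their total variation distance.

\begin{lemma}[Erasure]\label{lem:erasure}
For $\zeta\in\{\pm1\}^V$, let $\nu_\zeta=\nu_0+\sum_v\nu_{v,\zeta_v}$ be a sum of finitely supported measures with total mass at least $1$. Let $\cD_\zeta$ be its normalization. Let $\delta\le1/C$ and $n'\ge2\xi^{-2}\ln(1/\delta)$, and assume the following.
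\begin{enumerate}
\item[(i)] For $v\in V_j$, the Poisson processes with intensities $n'\nu_{v,+1}$ and $n'\nu_{v,-1}$ have overlap at least $e^{-(1-\xi/2)b_j}$.
\item[(ii)] If $\zeta^+$ and $\zeta^-$ agree outside an edge, and equal $+1$ and $-1$ on it, then no output is correct for both $\cD_{\zeta^+}$ and $\cD_{\zeta^-}$.
\end{enumerate}
Then an estimator that is correct with probability $1-\delta$ for every $\cD_\zeta$ uses more than $(1-\xi)n'$ samples.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:std}]
Write $N=N_\cF(m)$.

\emph{Upper bound.} Fix $\cD$ and let $\cG=\{g\in\Fa:\E g=0,\ \E g^2\le1\}$. Since $\lambda^2\le2/m$,
\[
\rho(\lambda g,\lambda g')^2\le\frac2m\,\E\min\{(g-g')^2,4m\}.
\]
By Lemma~\ref{lem:structure}(a), the class $\lambda\cG$ satisfies the hypothesis of Lemma~\ref{lem:chernoff}. Moreover, $\E e^{\psi_a(\lambda g)}\le1+a\lambda^2$ for $g\in\cG$. Apply that lemma to each $\psi_a$ with confidence parameter $\delta/L$. With probability at least $1-\delta$, for all $a$ and all $g\in\cG$,
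\[
\sum_i\psi_a(\lambda g(X_i))\le na\lambda^2+(1+o(1))\ln(N/\delta)+C\ln K+o(n/m).
\]
Choose $L$ with $(2+\xi)(1-2/L)^2>2$. For $n$ as in the upper bound, the right side is at most $n\lambda^2(a+1/2)$. Now $\pm(f-\mu_f)/s\in\cG$ for all $s>\sigma_f$, so every such pair $(\mu_f,s)$ is plausible. Lemma~\ref{lem:pairs} gives \eqref{eq:std} as $s\downarrow\sigma_f$.

\emph{Lower bound.} Take the system of Lemma~\ref{lem:structure}(b), so that $B\ge\ln(N/\delta)-C\ln K$. Put
\[
\eps'=(1+\xi)\eps,\qquad t_j=\frac{\eps'}{\sqrt{w_j}},\qquad n'=\frac{2(1-\xi)B}{\eps'^2}.
\]
Then $t_j=o(1)$, because $w_j\ge K/m$. The condition on $n'$ in Lemma~\ref{lem:erasure} holds for small $\eps$, because $B\ge\ln(1/\delta)$. Let $\nu_0$ be the unit mass at $z_0$. For $v\in V_j$, let $\nu_{v,\pm1}$ put mass $\pi_jw_j(1\pm\tau_jt_j)$ at $z_v$.

We check (ii). The total mass $Z_\zeta$ of $\nu_\zeta$ lies in $[1,1+2/K]$. By \eqref{eq:spike} and $\sum_j\pi_j=1$, we have $\int g_e^2\,d\nu_\zeta\le1+o(1)$. Hence $g_e$ has standard deviation at most $1+o(1)$ under $\cD_\zeta$. Since $g_e(z_0)=0$, Cauchy--Schwarz also gives $\int g_e\,d\nu_\zeta=o(1)$.

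Passing from $\zeta^-$ to $\zeta^+$ on the edge $e$ increases $\int g_e\,d\nu_\zeta$ by
\[
2\eps'\sum_j\pi_j\tau_j\sqrt{w_j}\,g_e(z_{e_j})\ge2\eps'(1-1/K).
\]
It changes $Z_\zeta$ by at most $2\eps'\sum_j\pi_j\sqrt{w_j}=o(\eps)$. The two means of $g_e$ therefore differ by at least $(2-o(1))\eps'$. This exceeds $\eps$ times the sum of the two standard deviations. As $g_e$ is a nonconstant affine image of a member of $\cF$, no output satisfies \eqref{eq:std} for both distributions.

For (i), we compare Poisson laws with means $\Lambda(1\pm t)$, where $t=t_j$ and $\Lambda=n'\pi_jw_j$. Note that $\Lambda t^2=2(1-\xi)b_j$. Their log-densities at $l$, relative to the Poisson law with mean $\Lambda$, are
\[
\Lambda\big(\ln(1\pm t)\mp t\big)+(l-\Lambda)\ln(1\pm t).
\]
The set $\{|l-\Lambda|\le2\sqrt\Lambda\}$ has probability at least $3/4$ under that law. On this set both log-densities are at least $-(1+o(1))(1-\xi)b_j-6\sqrt{b_j}$. Since $b_j\ge d^{-1}\ln(1/\delta)$ is large, (i) follows.

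Lemma~\ref{lem:erasure} gives $n^*\ge2(1-\xi)^2(1+\xi)^{-2}\eps^{-2}B$. Running the argument with a smaller $\xi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
After rescaling the multiplier and $\eps$, we may assume $v_p=1$. Then $m=\lceil\eps^{-q}\rceil$. Write $N=N^{(p)}_\cF(m)$.

\emph{Upper bound.} The choice of $\lambda$ gives
\[
\lambda\eps-\kappa_p\lambda^p=\eps^q/c_p,\qquad\lambda^p=(p\kappa_p)^{-q}\eps^q .
\]
Let $\cG=\{g\in\Fx:\E|g|^p\le1\}$. Since $\min\{t^2,1\}\le\min\{|t|^p,1\}$,
\[
\rho(\lambda g,\lambda g')^2\le\frac Cm\,\E\min\{|g-g'|^p,4m\}.
\]
By Lemma~\ref{lem:structure}(a), Lemma~\ref{lem:chernoff} applies to $\lambda\cG$ and to $-\lambda\cG$.

We have $0<e^{\operatorname{arcsinh}u}=u+\sqrt{1+u^2}\le1+u+\kappa_p|u|^p$. Clipping from below occurs only when $u<-1$. Therefore
\[
e^{\psi(u)}\le1+u+(\kappa_p+1/L)|u|^p .
\]
As $\psi$ is odd, with probability at least $1-\delta$ all $g\in\cG$ satisfy
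\[
n\lambda|\hat\mu_g-\mu_g|\le n(\kappa_p+1/L)\lambda^p+(1+o(1))\ln(N/\delta)+C\ln K+o(n/m).
\]
If $L$ is large in terms of $\xi$ and $p$, and $n$ is as in the upper bound, the right side is at most $n\lambda\eps$.

\emph{Lower bound.} Choose $\gamma\in(0,1)$ with $\gamma^q/(1-\sqrt{1-\gamma^2})\ge c_p-\xi$. For $p<2$, the choice $\gamma^2=p(2-p)$ makes this ratio equal to $c_p$. For $p=2$, any small $\gamma$ will do. Take the system of Lemma~\ref{lem:structure}(b), write $z_v=(x_v,y_v)$, and put
\[
\alpha=\Big(\frac{(1+\xi)\eps}\gamma\Big)^q,\qquad
M=\frac{\alpha^{-1/p}}{1+1/K},\qquad
n'=\frac{(1-\xi)B}{\alpha\,(1-\sqrt{1-\gamma^2})}.
\]
Here $n'\ge cm\ln(1/\delta)$, which is large enough for Lemma~\ref{lem:erasure}. For $v\in V_j$, let $\nu_{v,\zeta_v}$ put masses $\frac12\alpha\pi_j(1\pm\zeta_v\gamma)$ at the two points $(x_v,\pm M\tau_jw_j^{1/p}y_v)$. Their total over all $v$ does not depend on $\zeta$ and is at most $\alpha|V|=o(1)$. Let $\nu_0$ put the rest of the unit mass at $z_0$.

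By \eqref{eq:spike}, $\E|g_e|^p\le\alpha M^p(1+1/K)^p=1$. Passing from $\zeta^-$ to $\zeta^+$ on $e$ increases the mean of $g_e$ by at least $2\alpha M\gamma(1-1/K)>2\eps$. This proves (ii).

For (i), put $\Lambda=n'\alpha\pi_j/2$ and $\Lambda'=\Lambda\sqrt{1-\gamma^2}$. Under either sign, the two counts at $v$ both equal $l$ with probability
\[
e^{-2(\Lambda-\Lambda')}\big(e^{-\Lambda'}\Lambda'^{\,l}/l!\big)^2 .
\]
By Chebyshev's inequality and Cauchy--Schwarz, the squared Poisson probabilities sum to at least $c/(1+\sqrt{\Lambda'})$. Also $2(\Lambda-\Lambda')=(1-\xi)b_j$ and $\Lambda'\le Cb_j$. Since $b_j$ is large, (i) follows.

Lemma~\ref{lem:erasure} gives $n_p^*\ge(1-\xi)^2(1+\xi)^{-q}(c_p-\xi)\eps^{-q}B$. Again we conclude by using a smaller $\xi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Lemma~\ref{lem:structure}(b) gives $N^{(p)}_\cF(m)\le K^Cm^d$, so the upper bound follows from Theorem~\ref{thm:mom}.

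For the lower bound, let $\cF$ consist of the indicators of the sets that contain one point from each of $d$ disjoint copies of $\mathbb N$. Two points of one copy cannot be shattered, so $\Pdim(\Fx)\le d$. Let $V_j$ be $\lfloor m/(dK^2)\rfloor$ points of the $j$-th copy, with $w_j=K/m$ and multipliers $w_j^{-1/p}$. With $E=\prod_jV_j$, this is a spike system in $\Fx$ with branching $\Delta_j=|V_j|$. Under the distributions of the preceding proof, \emph{every} member of $\Fx$ satisfies the moment bound. That proof therefore applies, with $B=(d-o(1))\ln m+\ln(1/\delta)$.
\end{proof}

\section{Applications}
We evaluate the discretization numbers in two examples. The ambient dimension $D$ is fixed, while $m\to\infty$ and $\delta\to0$.

\subsection{Halfspaces}
\paragraph{Preliminaries.} Let $\cF$ consist of the indicators of halfspaces in $\R^D$, with $D\ge2$. Then \eqref{eq:std} is the classical relative deviation problem. The class $\Fx$ describes a heavy-tailed reward collected on a halfspace.

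\begin{theorem}\label{thm:half}
For this class, with $m=(v_p/\eps^p)^{1/(p-1)}$ in the second line,
\begin{align*}
n^*(\eps,\delta,\cF)&=(2+o(1))\,\eps^{-2}\big(\lfloor D/2\rfloor\ln\eps^{-2}+\ln(1/\delta)\big),\\
n_p^*(\eps,\delta,\Fx)&=(c_p+o(1))\,m\,\big(\lfloor D/2\rfloor\ln m+\ln(1/\delta)\big).
\end{align*}
\end{theorem}

\begin{remark}
The exponent $\lfloor D/2\rfloor$ is the one that governs the number of faces of a polytope. It is less than half of the VC dimension $D+1$. In particular, dimensions $2$ and $3$ have asymptotically the same sample complexity. The proof is in Appendix~\ref{app:half}.
\end{remark}

\subsection{Linear Regression}
\paragraph{Preliminaries.} For a loss $\ell$, let $\cF_\ell=\{(x,y)\mapsto\ell(\langle\theta,x\rangle-y):\theta\in\R^D\}$. Unlike \cite{HP}, we put no bound on $\theta$. For the three losses below the class is semialgebraic, so Theorem~\ref{thm:std} applies.

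\begin{theorem}\label{thm:reg}
If $\ell(t)=t^2$ or $\ell(t)=|t|$, then $N_{\cF_\ell}(m)\le(\ln m)^C$. Hence
\[
n^*(\eps,\delta,\cF_\ell)=(2+o(1))\,\eps^{-2}\ln(1/\delta)+o\big(\eps^{-2}\ln(1/\eps)\big).
\]
If $\ell(t)=\max\{t,0\}$, then
\[
n^*(\eps,\delta,\cF_\ell)=(2+o(1))\,\eps^{-2}\big(\lceil D/2\rceil\ln\eps^{-2}+\ln(1/\delta)\big).
\]
\end{theorem}

\begin{remark}
The absolute and one-sided losses are both convex and $1$-Lipschitz, and both classes have pseudo-dimension of order $D$. So these properties do not decide whether a term $D\ln(1/\eps)$, like the one in the regression bound of \cite{HP}, is needed for \eqref{eq:std}. The proof is in Appendix~\ref{app:reg}.
\end{remark}

\section{Conclusions}
For classes of finite dimension, uniform mean estimation costs asymptotically what one mean costs at confidence $1-\delta/N$, where $N$ is an explicit discretization number. Three questions remain open. Our bounds do not identify the leading term when $N/\delta$ is only polylogarithmic in $m$. They do not cover classes of infinite pseudo-dimension. Finally, for $p<2$ the lower bound for an individual class uses the multiplier to choose the signs and heights of the spikes. Without a multiplier we have determined only the worst case, and the constant for a given class may be smaller than $c_p$.

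\appendix
\section{Proofs of the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Let $(\theta,s)$ and $(\theta',s')$ be plausible, with $\theta'\ge\theta$. Put $S=\frac L{L-1}(s+s')$ and $a=\lceil Ls/S\rceil/L$. Then $1/L\le a\le1-1/L$, $aS\ge s$ and $(1-a)S\ge s'$. For a real number $y$ let
\[
u=\frac{\lambda(y-\theta)}{aS},\qquad u'=\frac{\lambda(\theta'-y)}{(1-a)S}.
\]
By Cauchy--Schwarz,
\[
\big[a(1+u)^2+1-a\big]\big[a+(1-a)(1+u')^2\big]
\ge\big(a(1+u)+(1-a)(1+u')\big)^2=\Big(1+\frac{\lambda(\theta'-\theta)}S\Big)^2 .
\]
Each bracket is at least $1/L$. If one of them is clipped at $2L$, the product is therefore still at least $2$. Hence
\[
\psi_a(u)+\psi_{1-a}(u')\ge\min\big\{2\ln(1+\lambda(\theta'-\theta)/S),\ \ln2\big\}.
\]
Averaged over $y=f(X_i)$, the left side is at most $2\lambda^2<\ln2$. It follows that
\[
\theta'-\theta\le S\,\frac{e^{\lambda^2}-1}\lambda\le\frac{L-2}{L-1}\Big(1+\frac1L\Big)\eps(s+s')\le\eps(s+s').
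\]
Thus every plausible pair $(\theta',s')$, including those with $\theta'<\theta$, satisfies $\theta'-\eps s'\le\theta+\eps s$. This gives $\theta-\eps s\le\hat\mu_f\le\theta+\eps s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chernoff}]
Write
\[
Z(u)=\sum_i\big(\psi(u(X_i))-\E\psi(u)\big),\qquad\Gamma(u)=\E\psi(u)-\ln\E e^{\psi(u)} .
\]
We must bound $Z(u)+n\Gamma(u)$.

Let $k_s=K^{2^s}$, and let $S$ be the least integer with $k_S\ge n^6$. Then $k_S\le n^{12}$ and
\[
S\le C\ln\ln n\le C\big(\ln K+n/(mK)\big).
\]
Maximal separated subsets give maps $u\mapsto u_s\in\cU$ with at most $Nk_s^A$ values and $\rho(u,u_s)^2\le1/(k_sm)$. On each fiber of the map $u\mapsto u_0$, replace $u_0$ by a member of the fiber that maximizes $\Gamma$ to within $1/n$. This at most doubles the bound on $\rho(u,u_0)$. Now
\begin{equation}\label{eq:chain}
Z(u)+n\Gamma(u)\le1+\big[Z(u_0)+n\Gamma(u_0)\big]+\sum_{s<S}\big[Z(u_{s+1})-Z(u_s)\big]+\big[Z(u)-Z(u_S)\big].
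\end{equation}

\emph{The first bracket.} For fixed $u_0$ its exponential has mean $1$. Except with probability $\delta/3$, it is at most $\ln(3NK^A/\delta)$ for all $u_0$.

\emph{The links.} The $s$-th link is a sum of $n$ independent copies of a centered variable $W$. We have $|W|\le b:=4\|\psi\|_\infty$ and $\E W^2\le C/(k_sm)$. For $t=(\ln k_s)/b$, Bennett's bound gives
\[
\ln\E e^{tW}\le\E W^2\,e^{tb}/b^2\le C/m .
\]
There are at most $N^2k_s^{3A}$ such links. Except with probability $\delta2^{-s-3}$, all of them are at most
\[
\frac b{\ln k_s}\Big(\frac{Cn}m+\ln\frac{2^{s+3}N^2k_s^{3A}}\delta\Big)
\le\frac C{2^s\ln K}\Big(\frac nm+\ln\frac N\delta\Big)+C .
\]

\emph{The last bracket.} The set $B_u=\{|u-u_S|>1/n\}$ has probability at most $n^{-4}$, and
\[
Z(u)-Z(u_S)\le C+C\,|\{i:X_i\in B_u\}| .
\]
Suppose that some $B_u$ contains at least $l$ sample points, and draw $n^2$ ghost points. With probability at least $1/2$, they all miss that set.

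For fixed $u_S$, the set $B_u$ is a union of two sets, each from a class of VC dimension at most $A$. By Sauer's lemma, the sets $B_u$ have at most $Nk_S^A(n^2+n+1)^{2A}\le Nn^C$ traces on the combined sample. Permute the combined sample at random. A fixed trace with at least $l$ elements falls entirely in the first $n$ positions with probability at most $n^{-l}$.

So some $B_u$ contains $l$ sample points with probability at most $2Nn^{C-l}$. This is at most $\delta/3$ for some $l\le C+\ln(N/\delta)/\ln n$. Substituting the three estimates in \eqref{eq:chain} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
We first prove the following claim.
\begin{quote}
If a finite family $G\subseteq\cH$ satisfies \eqref{eq:sep}, then $\cH$ contains a spike system with at least $|G|k^{-C}$ edges.
\end{quote}
It suffices to treat $|G|\le\lceil e^{k^{3/2}}\rceil$. For such families the claim gives $|G|\le m^dk^C\le e^{dk}k^C<e^{k^{3/2}}$, so no larger family exists.

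We may also assume $|G|>k^C$, because a system with one edge always exists. To build it, take one vertex with $w_1=1/K$, and a member of $\cH$ with values $0$ and $K^{1/p}$ at two points.

\emph{Step 1: sampling at every scale.} Consider the levels $t=2^h/(2k)\le4m$ for integers $h\ge0$. Their number $J$ is at most $3k$. For distinct $g,g'\in G$,
\[
\frac1k\le\E\min\{|g-g'|^p,4m\}\le\frac1{2k}+\sum_tt\,\Pr(|g-g'|^p>t).
\]
So some level has $\Pr(|g-g'|^p>t)\ge1/(6k^2t)$.

For each level draw $n_t=\lceil k^4t\rceil\le2k^4t$ independent points from $\cD$, and give each of them mass $1/(Jn_t)$. Call the resulting points $z_i$ and their masses $\omega_i$. Then $\sum_i\omega_i=1$ and $\omega_i\ge1/(24k^5m)$. Put $\phi_i(g)=\omega_i^{1/p}g(z_i)$ and $\beta=k^{-6}$.

For each pair, except with probability $e^{-k^2/6}$, some point of the level found above has $|g-g'|^p>t$. At that point $|\phi_i(g)-\phi_i(g')|^p\ge1/(6k^5)$. Hence, with probability greater than $1/2$,
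\begin{equation}\label{eq:linf}
\|\phi(g)-\phi(g')\|_\infty>3\beta\qquad\text{for all distinct }g,g'\in G .
\end{equation}
Also $\E\|\phi(g)\|_p^p\le1$. So the average of $\|\phi(g)\|_p^p$ over $G$ is at most $2$ with probability at least $1/2$. Fix points with both properties, and keep the functions with $\|\phi(g)\|_p\le4$. At least half of $G$ remains.

\emph{Step 2: small sets of spikes.} Consider the pairs $(i,l)$, where $l$ is a nonzero integer with $|l|\le4/\beta$. Assign to $g$ the set
\[
A(g)=\{(i,l):l>0,\ \phi_i(g)\ge l\beta\}\cup\{(i,l):l<0,\ \phi_i(g)<l\beta\}.
\]
These sets are distinct by \eqref{eq:linf}. Each is the symmetric difference of a trace of the subgraph of $g$ with the fixed set $\{l<0\}$. So they have VC dimension at most $d$.

Pajor's lemma \cite{Paj} states that a finite family of sets shatters at least as many sets as it has members. Thus at least $|G|/2$ sets $T$ are shattered. Each has at most $d$ elements and lies in some $A(g)$.

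Put $\eta=k^{-21}$, and call an index $i$ \emph{light} if $\omega_i\le\eta$. At most $1/\eta$ indices are not light. Therefore the map from $T$ to its set of light indices is at most $k^C$-to-one. Keep the images of the most frequent size $r$, and list each in increasing order. We obtain at least $|G|k^{-C}$ distinct tuples $e=(e_1,\dots,e_r)$ of light indices. We have $r\ge1$ by our assumption on $|G|$. Each tuple has a function $g_e$ with $|\phi_{e_j}(g_e)|\ge\beta$ for all $j$.

Next we choose the base point. If $\cH=\Fx$, let $z_0$ have multiplier $0$. If $\cH=\Fa$, Markov's inequality and averaging give a point $z_0$ with $|g_e(z_0)|\le2$ for at least half of the tuples. Keep those tuples and replace $g_e$ by $g_e-g_e(z_0)$. In both cases
\[
g_e(z_0)=0,\qquad\|\phi(g_e)\|_p\le6,\qquad|\phi_{e_j}(g_e)|\ge\beta-2\sqrt\eta\ge\beta/2 .
\]
By pigeonholing, at the cost of another factor $k^C$, we may assume that all tuples satisfy
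\[
\omega_{e_j}=\omega^{(j)},\qquad|\phi_{e_j}(g_e)-a_j|\le k^{-8}.
\]
Here $\omega^{(j)}$ and $a_j$ do not depend on $e$, and $\beta/2\le|a_j|\le6$.

\emph{Step 3: thinning.} Independently, give each index the color $j\in\{1,\dots,r\}$ with probability $\eta$ for each $j$, and otherwise leave it uncolored. Let $V_j$ be the set of indices with color $j$ and mass $\omega^{(j)}$. Keep the tuple $e$ if $e_j\in V_j$ for all $j$ and
\[
\sum_{i\notin e,\ i\text{ colored}}\big(|\phi_i(g_e)|^p+\omega_i\big)\le74d\eta .
\]
This sum has mean at most $37d\eta$ and is independent of the colors on $e$. So $e$ is kept with probability at least $\eta^r/2$. Fix a coloring that keeps at least this fraction of the tuples, and let $E$ be the set of kept tuples.

Set $w_j=k^7\omega^{(j)}/|a_j|^p$ and $\tau_j=\operatorname{sign}a_j$, and divide each $g_e$ by $k^{7/p}$. If $\cH=\Fx$, divide the multipliers of the points instead. For $v\in V_j$, the number $w_j^{1/p}g_e(z_v)$ now equals the former $\phi_v(g_e)$ divided by $|a_j|$. Since $1/36\le|a_j|^{-p}\le4k^{12}$,
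\[
w_j\ge\frac{k^2}{864\,m}\ge\frac Km,\qquad
\sum_jw_j|V_j|\le4k^{19}\cdot75d\eta\le\frac1K .
\]
The left side of \eqref{eq:spike} is at most $d(2k^{-2})^p+4k^{12}\cdot74d\eta\le K^{-p}$. This proves the claim.

\emph{Step 4: proof of (a).} By the claim, it suffices to show that every spike system has $|E|\le N$.

Let $\cH=\Fa$. Form a sequence of length $m$ from $\lfloor mw_j\rfloor$ copies of $z_v$ for each $v\in V_j$, filling it up with copies of $z_0$. Since $mw_j\ge K$, rounding changes the masses by a factor $1-o(1)$. By \eqref{eq:spike}, the empirical mean of $g_eg_{e'}$ is $|\{j:e_j=e'_j\}|+o(1)$. The empirical mean of $g_e$ is $o(1)$ by Cauchy--Schwarz. Distinct edges thus have absolute correlation at most $1-1/d+o(1)\le1-1/K$. Affine maps preserve absolute correlation, so $|E|\le N$.

Let $\cH=\Fx$. Scale the multiplier of each $z_v$, $v\in V_j$, by $w_j^{1/p}/(2d)$, and pad the sequence with points of multiplier $0$. By \eqref{eq:spike}, the resulting vectors lie in the unit ball of $\ell_p^m$. Their distances are at least $(1-2/K)/(2d)\ge1/K$, so again $|E|\le N$.

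\emph{Step 5: proof of (b).} Take a family and a sequence that attain $N$. If $\cH=\Fa$, let $\cD$ be uniform on the sequence and standardize the functions. If $\cH=\Fx$, let $\cD$ be uniform on the points $(x_i,m^{1/p}y_i)$. In both cases $|g|^p\le m$ on the support, so the truncation in \eqref{eq:sep} has no effect. Thus \eqref{eq:sep} holds with $k=K^2$, and the claim gives a system with $|E|\ge NK^{-C}$.

Now prune $E$ for $j=r,r-1,\dots,1$. Group the prefixes of length $j-1$ by the dyadic interval $[\Delta,2\Delta)$ that contains their number of extensions. There are at most $2K$ groups. Keep the group with the most edges, and call its parameter $\Delta_j$. Only whole subtrees are deleted, so the branching at deeper levels is preserved. At least $|E|(2K)^{-r}$ edges remain, and their number is at most $\prod_j2\Delta_j$. Hence $\prod_j\Delta_j\ge|E|(4K)^{-r}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:erasure}]
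Draw $\zeta$ uniformly. Observe independent Poisson processes with intensities $n'\nu_0$ and $n'\nu_{v,\zeta_v}$ for $v\in V$. Their union, in random order, is an i.i.d.\ sample from $\cD_\zeta$ of Poisson size. The size is below $(1-\xi)n'$ with probability at most $e^{-\xi^2n'/2}\le\delta$. An estimator with at most $(1-\xi)n'$ samples would thus give a rule for this experiment that errs with probability at most $2\delta$.

Put $\chi=\delta^{(1-\xi/2)/r}$. By (i), the two laws at $v\in V_j$ share a component of mass $\chi/\Delta_j$. We may therefore generate the data as follows. Independently of $\zeta$ and of the other vertices, declare $v\in V_j$ \emph{erased} with probability $\chi/\Delta_j$. At an erased vertex, draw the observation from the shared component. At any other vertex, draw it from the remaining part of its law.

Build an edge of erased vertices one coordinate at a time. At step $j$ there are at least $\Delta_j$ candidates, and their erasures are independent of the earlier steps. The step succeeds with probability at least $1-e^{-\chi}\ge\chi/2$. So we find an edge $e$ with probability at least $(\chi/2)^r$.

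Condition on the erasures, the data, the output of the rule, and the signs outside $e$. The signs on $e$ are still uniform. By (ii), the rule errs with conditional probability at least $2^{-r}$. Its error probability is therefore at least $4^{-d}\delta^{1-\xi/2}$. This exceeds $2\delta$ when $\delta\le1/C$.
\end{proof}

\section{Halfspaces}\label{app:half}
We use the following result of Clarkson and Shor \cite{CS}. For fixed $D$ and $d$, halfspaces cut at most $Cm^{\lfloor D/2\rfloor}$ subsets of size at most $d$ from any $m$ points of $\R^D$. Repeated or degenerate points are allowed, since a small perturbation preserves all such subsets.

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Let $h=\lfloor D/2\rfloor$. It suffices to show that both discretization numbers are $m^{h+o(1)}$.

For the lower bound, take the points $(t,t^2,\dots,t^D)$ with $t=1,\dots,m$. For an $h$-subset $\{e_1,\dots,e_h\}$, the inequality $\prod_j(t-e_j)^2\le1/2$ defines a halfspace that cuts out exactly that subset. The resulting indicators have absolute correlations at most $1-1/h+o(1)$. With all multipliers equal to $1/h$, their vectors lie in the unit ball of $\ell_p^m$ at distances at least $1/h$. So both numbers are at least $\binom mh$.

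For the upper bound, Lemma~\ref{lem:structure}(b) reduces the task to counting the edges of a spike system. Discard the vertices that lie in no edge. In $\Fa$, the condition $g_e(z_0)=0$ makes $g_e$ a multiple of the indicator of an open or closed halfspace. In $\Fx$, every remaining $v\in V_j$ has $w_j^{1/p}|y_v|\ge1-1/K$. In both cases \eqref{eq:spike} forces the halfspace of $g_e$ to contain exactly the vertices of $e$. Hence $|E|\le Cm^h$.
\end{proof}

\section{Linear Regression}\label{app:reg}
For a subspace $W\subseteq\R^{V_j}$, the \emph{leverage} of $v$ is $\sup_{Q\in W\setminus\{0\}}Q_v^2/\|Q\|_2^2$. The leverages are the diagonal entries of the orthogonal projection onto $W$, so they sum to $\dim W$. We take $W$ to be the polynomials of degree at most $2$ on $\R^{D+1}$, evaluated at the points $z_v$. Then at most $C$ vertices of $V_j$ have leverage at least $1/17$.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
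\emph{Upper bounds on $N_{\cF_\ell}(m)$.} By Lemma~\ref{lem:structure}(b), it suffices to count the edges of a spike system. By \eqref{eq:spike},
\begin{equation}\label{eq:dom}
\sum_{v\in V_j\setminus\{e_j\}}g_e(z_v)^2\le g_e(z_{e_j})^2 .
\end{equation}
For the squared loss, $g_e$ is a quadratic polynomial. So $e_j$ has leverage at least $1/2$, and $|E|\le C$.

For the absolute loss, $g_e=\pm(|l|-b)$ with $l$ linear and $b\ge0$. The polynomial $Q=l^2-b^2$ satisfies
\[
\tfrac12|g_e|(|g_e|+b)\le|Q|\le2|g_e|(|g_e|+b).
\]
Together with \eqref{eq:dom}, this gives $\sum_{v\in V_j\setminus\{e_j\}}Q(z_v)^2\le16\,Q(z_{e_j})^2$. So $e_j$ has leverage at least $1/17$, and again $|E|\le C$.

For the one-sided loss, $g_e=\pm(\max\{l,0\}-b)$ with $l$ linear and $b\ge0$. The parts $V_j$ are of two types.
\begin{itemize}
\item Suppose $\sqrt{w_j}\,b>1/K$. By \eqref{eq:spike}, $l(z_v)>0$ for every $v\in V_j\setminus\{e_j\}$, so $|l-b|=|g_e|$ at these vertices. At $e_j$ we have $|l-b|\ge|g_e|$. Thus $e_j$ has leverage at least $1/2$, which leaves at most $C$ choices.
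\item Suppose $\sqrt{w_j}\,b\le1/K$. By \eqref{eq:spike}, $l(\sqrt{w_j}z_v)$ is at least $1-1/K$ for $v=e_j$, and at most $2/K$ for the other $v\in V_j$.
\end{itemize}
Over the parts of the second type, the halfspace $\{l>1/2\}$ cuts exactly the vertices of $e$ from the points $\sqrt{w_j}z_v\in\R^{D+1}$. There are at most $2^d$ assignments of types. The Clarkson--Shor bound now gives $|E|\le Cm^{\lceil D/2\rceil}$.

\emph{Lower bound for the one-sided loss.} Let $h=\lceil D/2\rceil$, and let $R$ be large in terms of $m$ and $D$. For $t=1,\dots,m$, take $x_t=R^t(1,t,\dots,t^{D-1})$ and $y_t=R^tt^D$. For every monic polynomial $P$ of degree $D$, some $\theta$ has loss $R^t\max\{-P(t),0\}$ at the $t$-th point.

Given integers $1\le e_1<\dots<e_h\le m$, let $P$ be the product of the factors $(t-e_j)^2-\eta_j$, where $\eta_j\in(0,1/2]$. If $D$ is odd, replace the first factor by $t-e_1-1/2$. The loss is positive at $e_1,\dots,e_h$. It vanishes elsewhere, except at $t<e_1$ when $D$ is odd. Those exceptional values are negligible compared with the value at $e_1$ when $R$ is large.

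If the $j$-th factor is quadratic, the loss at $e_j$ is $R^{e_j}\eta_j$ times the other factors. Each of those lies in $[1/2,m^2]$ and varies by a factor of at most $2$ as its own parameter varies. We can therefore choose the $\eta_j$ so that the $h$ losses are within a factor $4^D$ of one another. For odd $D$ this means matching the loss at $e_1$, which is compatible with $\eta_j\le1/2$ because $R^{e_j-e_1}\ge R$.

After centering and normalization, the loss vector is within $o(1)$ of a unit vector supported on $\{e_1,\dots,e_h\}$ whose entries there are at least $c$. Distinct tuples thus have absolute correlation at most $1-c'$ for a constant $c'>0$. Hence $N_{\cF_\ell}(m)\ge\binom mh$, and Theorem~\ref{thm:std} completes the proof.
\end{proof}

\end{document}
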